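# Exterior penalty dynamics without constraint qualifications: the exact balance between Tikhonov and penalty parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which parameter schedules make the Tikhonov regularized penalty dynamics of Staudigl and Qu converge on every constrained monotone inclusion that has a Karush–Kuhn–Tucker point, with no constraint qualification. For quadratic penalties in finite dimension we give a necessary and sufficient condition: the parameters must vary slowly, and the product of the Tikhonov and penalty parameters must tend in the mean to a constant $c\in(0,\infty)$. The limit minimizes $c\|z\|^2+\kappa(z)^2$ over the solutions, where $\kappa(z)$ is the size of the smallest multiplier at $z$. In Hilbert spaces the convergence is strong if the product is also bounded, and this proviso cannot be dropped. The parameter regimes recommended so far fail on min-max problems in two variables.

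## I. INTRODUCTION

Consider, in a real Hilbert space $\mathcal H$, the constrained variational inequality
$$0\in\Phi(x)=A(x)+D(x)+N_{\mathsf C}(x).\tag{P}$$
Here $A$ is maximally monotone, $D$ is monotone and Lipschitz, and $\mathsf C=\{\psi=0\}$ for a convex function $\psi\ge0$. The constraint is enforced through the quadratic penalty operator $B=\nabla(\frac12\psi^2)$.

**Example 1 (Prices in games).** For a game with a shared constraint $Tx=d$, take $\psi(x)=\|Tx-d\|$. A price vector for an equilibrium $z$ is a vector $\pi$ with $0\in Az+Dz+T^*\pi$. In convex minimization all solutions have the same prices, but in games they need not. For $\min_v\max_u\,(1+v)u$ with the shared constraint $u=0$, we have $A(v,u)=(u,-1-v)$ and $D=0$. Every point $(v,0)$ solves (P), with price $1+v$. The solution of least norm is $(0,0)$, and the cheapest one is $(-1,0)$. ◇

Staudigl and Qu [1] proposed to solve (P) by the forward-backward-forward system
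$$\begin{aligned}p&=J_{\lambda A}\big(x-\lambda V(t,x)\big),\\ \dot x&=p-x+\lambda\,[V(t,x)-V(t,p)],\end{aligned}\tag{1}$$
where $V(t,x)=Dx+\varepsilon(t)x+\beta(t)Bx$. We call the triple of step size $\lambda(t)$, Tikhonov parameter $\varepsilon(t)\to0$ and penalty parameter $\beta(t)\to\infty$ a *schedule*.

For general $A$, the convergence theory of penalty methods relies on the maximality of $A+N_{\mathsf C}$. This is a constraint qualification. It can fail when $\mathsf C$ meets only the boundary of $\operatorname{dom}A$, even if (P) has a unique solution. We therefore ask: *which schedules, if any, make (1) converge to a solution whenever there is one?*

Such schedules exist, and Theorem 9 identifies all of them in finite dimension. When $\varepsilon\beta$ has a limit $c\in[0,\infty]$, the answer is the same in every Hilbert space of dimension at least two:
$$0<c<\infty\qquad\text{and}\qquad\int_0^\infty\frac{\lambda(t)}{\beta(t)}\,dt=\infty .$$
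The penalty then acts as a second regularizer, which favors low prices. In Example 1 the limit is $(-1/(1+c),0)$.

### A. Related Literature

The penalty results for monotone operators in [4], [5] assume maximality and the Attouch–Czarnecki condition. For $\psi=\operatorname{dist}(\cdot,\mathsf C)$, that condition reads $\int\lambda/\beta<\infty$. It also underlies recent work such as [6].

The paper [1] allows any monotone Lipschitz $B$ and asserts convergence to the least norm solution. Its explicit schedules have $\varepsilon\beta\to0$. Proposition 10 shows that the assertion fails for them on Example 1. The cause is a normal-cone term omitted in step (i) of the first proof in its Appendix.

The closest results are its two sequels. The paper [2] assumes maximality, and its analysis of the central path requires $\varepsilon\beta\to\infty$ and a Fitzpatrick gap condition. The strong convergence theorem of [3] assumes maximality, an Attouch–Czarnecki condition, and that the least norm solution is interior to $\operatorname{dom}A$. For quadratic penalties we need none of these hypotheses. Moreover, each of the regimes $\int\lambda/\beta<\infty$, $\varepsilon\beta\to\infty$ and $\varepsilon\beta\to0$ fails on some solvable problem.

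Several ingredients are borrowed. It is classical that a quadratic penalty is a Tikhonov regularization of the multiplier; see [7], [8] for Lagrangians regularized in both variables. When $\varepsilon\beta$ is constant, the zeros of $A+V(t,\cdot)$ therefore converge by Browder's theorem [9, Ch. 23]. Tikhonov regularized flows are treated in [10], [11]. Those results cover primal-dual systems, but not (1), in which the multiplier is not a state variable. Passing to time averages in a monotonicity inequality goes back to [12]. Limit occupation measures are a standard tool for singular perturbations [13].

## II. PRELIMINARIES

### A. Notation

We write $\operatorname{gr}M$, $\operatorname{zer}M$ and $J_M=(\mathrm{Id}+M)^{-1}$ for the graph, zeros and resolvent of an operator $M$. Weak convergence is denoted by $\rightharpoonup$. The letter $K$ denotes constants that may change from line to line.

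**Fact 1** [9]. If $M$ is maximally monotone, then $\operatorname{gr}M$ is closed and $\operatorname{zer}M$ is closed and convex. Moreover, $q\in\operatorname{zer}M$ if and only if $\langle w,q-\zeta\rangle\le0$ for all $(\zeta,w)\in\operatorname{gr}M$.

**Fact 2** [14]. The sum of two maximally monotone operators is maximally monotone if the domain of one meets the interior of the domain of the other.

**Fact 3** [15]. Let $X$ be a product of two nonempty closed convex sets in Hilbert spaces. Let $F:X\to\mathbb R$ be continuous and convex-concave. For $(v,u)\in X$, let $T_F(v,u)$ be the set of $w$ such that
$$\langle w,(v,u)-(v',u')\rangle\ge F(v,u')-F(v',u)\qquad\forall (v',u')\in X,$$
and let $T_F$ be empty outside $X$. Then $T_F$ is maximally monotone.

### B. Prices of solutions

**Assumption 1.** The operator $A$ is maximally monotone, and $D:\mathcal H\to\mathcal H$ is monotone and Lipschitz. The function $\psi:\mathcal H\to[0,\infty)$ is convex, and $\frac12\psi^2$ has a $1$-Lipschitz gradient $B$. The set of Karush–Kuhn–Tucker pairs
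$$Z=\{(z,\xi)\in\mathsf C\times\mathbb R_+:\ 0\in Az+Dz+\xi\,\partial\psi(z)\}$$
is nonempty. ◇

The Lipschitz constant $1$ is a normalization, since a factor can be moved from $B$ to $\beta$. Note that $Bx\in\psi(x)\partial\psi(x)$ for all $x$. The *price* of $z$ is
$$\kappa(z)=\inf\{\xi:(z,\xi)\in Z\}.$$
Every point of finite price solves (P). The converse holds if $\psi=\operatorname{dist}(\cdot,\mathsf C)$, or if $\psi(x)=\|Tx-d\|$ and $T$ has closed range. In these cases $Z\ne\varnothing$ says only that (P) is solvable, and $\kappa(z)$ is the least norm of a multiplier at $z$.

For $x\in\mathcal H$ and $y\ge0$, define
$$M(x,y)=\big(Ax+Dx+y\,\partial\psi(x)\big)\times\big(-\psi(x)+N_{\mathbb R_+}(y)\big).$$

**Lemma 1.** *The operator $M$ is maximally monotone on $\mathcal H\times\mathbb R$, and $\operatorname{zer}M=Z$.*

*Proof.* The operator $M$ is the sum of the maximally monotone operator $(A+D)\times\{0\}$ and of $T_F$, where $F(x,y)=y\psi(x)$ on $\mathcal H\times\mathbb R_+$. Their domains are $\operatorname{dom}A\times\mathbb R$ and $\mathcal H\times\mathbb R_+$, so Fact 2 applies. Since $\psi\ge0$, the relation $\psi(x)\in N_{\mathbb R_+}(y)$ means $\psi(x)=0$. ∎

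Thus $M$ is maximal even when $\Phi$ is not. For $c\in(0,\infty)$, let $\zeta_c=(z_c,\xi_c)$ be the unique minimizer of $c\|z\|^2+\xi^2$ over $Z$. Then $\xi_c=\kappa(z_c)$, and
$$c\langle z_c,z-z_c\rangle+\xi_c(\xi-\xi_c)\ge0\qquad\forall(z,\xi)\in Z.\tag{2}$$

**Proposition 2.** *(i) As $c\to\infty$, $z_c$ converges to the least norm element of the closure of $\{\kappa<\infty\}$.*

*(ii) If $A+D=\partial f$ for a proper lower semicontinuous convex $f$, then $z_c$ is the least norm solution of (P) for every $c$.*

The proof is in the Appendix.

## III. BALANCED PENALTY DYNAMICS

### A. Schedules and existence of solutions

**Assumption 2.** The functions $\lambda,\varepsilon,\beta:[0,\infty)\to(0,\infty)$ are continuous. The functions $\varepsilon$ and $\beta$ are $C^1$ and monotone, with $\varepsilon\to0$ and $\beta\to\infty$. Finally, $0<\liminf\lambda\beta\le\limsup\lambda\beta<1$. ◇

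Both assumptions are in force from now on. The vector field of (1) is continuous, and it is globally Lipschitz in $x$, uniformly on bounded time intervals. Hence exactly one $C^1$ trajectory on $[0,\infty)$ passes through any given point at any given time.

Put $\sigma=1/\beta$, $\theta=\lambda(\varepsilon+\sigma)$ and $L=\operatorname{Lip}(D)+\varepsilon+\beta$. Note that $\theta\to0$. Fix $\gamma>0$ and $t_0$ such that
$$\lambda L\le1-\gamma,\qquad \theta\le\gamma\le\lambda\beta,\qquad\varepsilon\le1\le\beta\tag{3}$$
for $t\ge t_0$. All estimates below concern $t\ge t_0$.

For a time interval $I$, let
$$a(I)=\int_I\lambda\varepsilon\,dt,\qquad b(I)=\int_I\lambda\sigma\,dt,\qquad |I|=a(I)+b(I).$$
We call $|I|$ the *length* of $I$. Compact intervals $I_n$ are *windows of length $h$* if $\min I_n\to\infty$ and $|I_n|\to h\in(0,\infty)$.

**Definition.** A schedule has *mean product* $c\in[0,\infty]$ if $\int_0^\infty\theta=\infty$ and $a(I_n)/b(I_n)\to c$ for all windows of every length. It is *balanced* if it has a mean product in $(0,\infty)$.

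If $\int\theta=\infty$ and $\varepsilon\beta\to c$, then the mean product is $c$. For $\varrho\in\{\varepsilon,\sigma\}$, we denote window averages by
$$[f]_n^\varrho=\int_{I_n}\lambda\varrho f\,dt\Big/\int_{I_n}\lambda\varrho\,dt .$$

### B. Convergence of trajectories

Along a trajectory, set $y=\beta\psi(p)$ and $q=(p,y)$.

**Lemma 3.** *We have*
$$-\dot x/\lambda\in Ap+V(t,p),\qquad\langle\dot x,x-p\rangle\le-\gamma\|x-p\|^2,\qquad\|\dot x\|\le2\|x-p\|,\tag{4}$$
$$(-\dot x/\lambda-\varepsilon p,\,-\sigma y)\in M(q).\tag{5}$$
*For all $(\zeta,w)\in\operatorname{gr}M$, with $\zeta=(z,\xi)$,*
$$\langle\dot x,x-z\rangle+\gamma\|x-p\|^2+\lambda\varepsilon\langle p,p-z\rangle+\lambda\sigma y(y-\xi)+\lambda\langle w,q-\zeta\rangle\le0.\tag{6}$$

*Proof.* The definition of $p$ gives $x-\lambda V(t,x)-p\in\lambda Ap$, and hence the inclusion in (4). The two estimates follow from $\lambda L\le1-\gamma$. Since $\beta Bp\in y\,\partial\psi(p)$ and $\psi(p)=\sigma y$, we obtain (5). For (6), apply the monotonicity of $M$ to (5) and $(\zeta,w)$, and write $x-z=(x-p)+(p-z)$. ∎

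We record some consequences. Since $\langle p,p-z\rangle\ge-\|z\|^2/4$ and $y(y-\xi)\ge-\xi^2/4$,
$$\langle\dot x,x-z\rangle+\gamma\|x-p\|^2+\lambda\langle w,q-\zeta\rangle\le\tfrac14\theta\|\zeta\|^2.\tag{7}$$
For $(z,\xi)\in Z$, taking $w=0$ in (6) and expanding the products gives
$$\tfrac{d}{dt}\|x-z\|^2+2\gamma\|x-p\|^2+\lambda\varepsilon\|p-z\|^2+\lambda\sigma\big(y^2+(y-\xi)^2\big)\le\lambda\varepsilon\|z\|^2+\lambda\sigma\xi^2.\tag{8}$$
By (3) and (4), for any $z$ and $0\le\nu\le\varepsilon+\sigma$,
$$\gamma\|x-p\|^2+\lambda\nu\|p-z\|^2\ge\tfrac12\lambda\nu\|x-z\|^2,\qquad\lambda\sigma\|\dot x/\lambda\|^2\le\tfrac4\gamma\|x-p\|^2.\tag{9}$$
Finally, let $f$ be bounded and $C^1$, and let $\varrho\in\{\varepsilon,\sigma\}$. Since $\varrho$ is monotone, integration by parts over windows gives
$$\Big|\int_{I_n}\varrho\dot f\,dt\Big|\le2\varrho(\min I_n)\sup|f|\to0.\tag{10}$$

**Lemma 4.** *Suppose that the schedule has a finite mean product and that $x$ is bounded. Let $I_n$ be windows.*

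*(i) The integrals $\int_{I_n}(\|x-p\|^2+\lambda\sigma y^2)$ are bounded, and $\int_{I_n}\theta\|x-p\|\to0$.*

*(ii) For $\varrho\in\{\varepsilon,\sigma\}$ and $(\zeta,w)\in\operatorname{gr}M$, we have $\limsup_n\int_{I_n}\lambda\varrho\langle w,q-\zeta\rangle\le0$.*

*(iii) The averages $[q]_n^\sigma$ are bounded, and their weak cluster points lie in $Z$.*

*Proof.* For (i), integrate (8), then use Cauchy–Schwarz and $\theta\to0$. For (ii), multiply (7) by $\varrho$, integrate, and apply (10) to $f=\|x-z\|^2$. Since $b(I_n)$ has a positive limit, (iii) follows from (i), (ii) and Fact 1. ∎

The Tikhonov term and the penalty may act at different times, so we must compare the two averages. Call a real function $f$ of time *slow* if it is bounded, $C^1$, and satisfies $\dot f\le K\theta$.

**Lemma 5.** *If the schedule is balanced and $f$ is slow, then $[f]_n^\varepsilon-[f]_n^\sigma\to0$ along all windows.*

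*Proof.* The variation $\int_{I_n}|\dot f|\le2K|I_n|+2\sup|f|$ is bounded. The primitives $\int_{\min I_n}^t\lambda(\varepsilon-c\sigma)$ tend to zero uniformly for $t\in I_n$. Indeed, for any $t_n\in I_n$, pass to a subsequence along which the length of $[\min I_n,t_n]$ converges. If the limit is positive, use the definition of $c$. If it is zero, the claim is immediate.

Integration by parts now gives $\int_{I_n}\lambda(\varepsilon-c\sigma)f\to0$. This suffices, because $a(I_n)\to ch/(1+c)$ and $b(I_n)\to h/(1+c)$. ∎

**Lemma 6.** *Let the schedule be balanced and $x$ be bounded. Assume that $\varepsilon\beta$ is bounded or that $\dim\mathcal H<\infty$. If $[p]_n^\varepsilon\rightharpoonup p^\varepsilon$ and $[q]_n^\sigma\rightharpoonup(p^\sigma,y^\sigma)$ along some windows, then $p^\varepsilon=p^\sigma$.*

*Proof.* Put $e=p^\varepsilon-p^\sigma$. By Lemma 4(i), the averages of $x$ have the same limits as those of $p$.

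*Case 1: $\varepsilon\beta$ is bounded.* Then $[y]_n^\varepsilon$ is bounded too. By Lemma 4 and Fact 1, both $p^\varepsilon$ and $p^\sigma$ have finite price. By (8), the functions $\|x-p^\sigma\|^2$ and $\|x-p^\varepsilon\|^2$ are slow. Their difference is $2\langle e,x\rangle$ plus a constant. Lemma 5 gives $\langle e,p^\varepsilon\rangle=\langle e,p^\sigma\rangle$, so $e=0$.

*Case 2: $\dim\mathcal H<\infty$.* Now we have no bound on the price of $p^\varepsilon$, so we construct other slow functions.

Let $\pi_n$ be the law of $(x,y,-\dot x/\lambda)$ under the probability measure $\lambda\sigma\,dt/b(I_n)$ on $I_n$. Its second moments are bounded, by Lemma 4(i) and (9). Along a subsequence, $\pi_n$ converges weakly to a probability measure $\pi$ with finite second moments. Integrals of continuous functions of linear growth converge as well.

Denote the variables of $\pi$ by $(z,\xi,\omega)$. The $z$-marginal has compact support $\Sigma$ and mean $p^\sigma$. The quantities $x-p$, $\varepsilon p$ and $\sigma y$ tend to zero in mean. Hence (5) and the closedness of $\operatorname{gr}M$ give
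$$(\omega,0)\in M(z,\xi)\qquad\pi\text{-a.e.}$$
Applying (10) to $f=\phi(x)$ gives
$$\int\langle\nabla\phi(z),\omega\rangle\,d\pi=0\qquad\forall\phi\in C^1(\mathcal H).\tag{11}$$

For both choices of $\varrho$, Lemma 4(ii) gives $\langle\omega,p^\varrho-z\rangle\le0$ almost everywhere. This function has integral zero by (11), so it vanishes almost everywhere. Subtracting, we find $\langle\omega,e\rangle=0$ almost everywhere.

For $k\ge1$, define the smooth function
$$\phi_k(x)=-\frac1k\log\int\exp\big(-k\langle e,z\rangle-k\|x-z\|^2\big)\,d\pi .$$
Let $\pi^x$ be the probability measure whose $\pi$-density is proportional to this integrand. For fixed $k$, the density is bounded uniformly along the trajectory, and $\nabla\phi_k(x)=2\int(x-z)\,d\pi^x$. Apply (11) to the integrand as a function of $z$. Since $\langle\omega,e\rangle=0$, we obtain $\int\langle\omega,x-z\rangle\,d\pi^x=0$.

Now integrate (7), with $w=(\omega,0)$, against $\pi^{x(t)}$. This gives
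$$\tfrac12\tfrac d{dt}\phi_k(x)\le K\theta-\gamma\|x-p\|^2+\lambda\Big\langle\int\omega\,d\pi^x,\;x-p\Big\rangle\le K\theta+K\lambda^2 ,$$
with $K$ depending on $k$. Since $\lambda^2\le\lambda\sigma\le\theta$, the function $\phi_k(x(t))$ is slow.

We have $\langle e,z\rangle+\|x-z\|^2\ge\langle e,x\rangle-\frac14\|e\|^2$, so $\phi_k(x)$ obeys the same lower bound. Lemma 5 therefore yields
$$\langle e,p^\varepsilon\rangle-\tfrac14\|e\|^2\le\int\phi_k(z)\,d\pi .$$
The $\phi_k$ are uniformly bounded on $\Sigma$. For $x\in\Sigma$, restricting the defining integral to small balls around $x$ shows that $\limsup_k\phi_k(x)\le\langle e,x\rangle$. By Fatou's lemma, the upper limit of the right-hand side is at most $\langle e,p^\sigma\rangle$. Thus $\|e\|^2\le\frac14\|e\|^2$, and $e=0$. ∎

**Theorem 7.** *Let the schedule have mean product $c\in(0,\infty)$. Assume that $\varepsilon\beta$ is bounded or that $\dim\mathcal H<\infty$. Then every trajectory of (1) converges strongly to*
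$$z_c=\operatorname*{argmin}_{z\in\operatorname{zer}\Phi}\big(c\|z\|^2+\kappa(z)^2\big).$$
*Moreover, $[(\beta\psi(p)-\kappa(z_c))^2]_n^\sigma\to0$ along all windows.*

*Proof.* Let $E=\|x-z_c\|^2$. By (8) and (9),
$$\dot E\le-\tfrac12\lambda\varepsilon E+\theta\|\zeta_c\|^2.\tag{12}$$
All sufficiently late intervals $[s,t]$ of length one satisfy $a([s,t])\ge a_0$ for some $a_0>0$. For these, $E(t)\le e^{-a_0/2}E(s)+\|\zeta_c\|^2$. Hence $x$ is bounded.

By (6) and (9),
$$\tfrac12\dot E+\tfrac12\lambda\varepsilon E+\lambda\sigma(y-\xi_c)^2\le-\lambda\varepsilon\langle z_c,p-z_c\rangle-\lambda\sigma\xi_c(y-\xi_c).$$
Integrate over windows $I_n=[s_n,t_n]$ of length $h$. By Lemmas 4 and 6, every subsequence has a further subsequence along which the right-hand side tends to
$$-\frac h{1+c}\Big(c\langle z_c,p^\sigma-z_c\rangle+\xi_c(y^\sigma-\xi_c)\Big)$$
for some $(p^\sigma,y^\sigma)\in Z$. This is nonpositive by (2). Therefore
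$$\limsup_n\Big(E(t_n)-E(s_n)+\int_{I_n}\big(\lambda\varepsilon E+2\lambda\sigma(y-\xi_c)^2\big)\Big)\le0.\tag{13}$$

Let $\ell=\limsup E$, and choose the windows so that $E(t_n)\to\ell$. Then $\liminf(E(t_n)-E(s_n))\ge0$. By (12), $E\ge E(t_n)-\|\zeta_c\|^2|I_n|$ on $I_n$. So (13) gives $\ell\le h\|\zeta_c\|^2$. Since $h>0$ is arbitrary, $\ell=0$. The last assertion now follows from (13). ∎

The next theorem describes what the explicit schedules of [1] compute.

**Theorem 8.** *Let $\dim\mathcal H<\infty$, and let the schedule have mean product $0$. If a trajectory $x$ is bounded, then $S_0=\operatorname{argmin}\kappa$ is nonempty and $\operatorname{dist}(x(t),S_0)\to0$.*

*Proof.* Let $\kappa_0=\inf\kappa$. Lemma 4(iii) and Jensen's inequality give
$$\liminf_n\int_{I_n}\lambda\sigma(y^2-\kappa_0^2)\ge0\tag{14}$$
along all windows. This is trivial if $|I_n|\to0$, so it holds for all intervals of bounded length that tend to infinity.

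On windows of length $h$ we have $a(I_n)\to0$ and $b(I_n)\to h$. For $(z,\xi)\in Z$ and $R_z=\sup_t\|x(t)-z\|^2$, inequality (8) gives
$$\limsup_n\int_{I_n}\Big(2\gamma\|x-p\|^2+\lambda\sigma(y-\xi)^2+\lambda\sigma(y^2-\xi^2)\Big)\le R_z.\tag{15}$$
Lemma 4 thus yields a pair $(p^\sigma,y^\sigma)\in Z$ with $\|p^\sigma\|\le\sup\|x\|$ and $(y^\sigma)^2\le\xi^2+R_z/h$. Let $h\to\infty$ and then $\xi\to\kappa_0$. By compactness, $S_0\ne\varnothing$.

Put $r=\|\dot x/\lambda\|^2+(y-\kappa_0)^2$. Use (15) with a fixed $z\in S_0$ and $\xi=\kappa_0$. Together with (9) and (14), it gives $\limsup_n[r]_n^\sigma\le K/h$, where $K$ does not depend on the windows.

If $s_n\to\infty$ and $r(s_n)\to0$, then (4) and (5) show that all cluster points of $x(s_n)$ lie in $S_0$. So for each $\alpha>0$ there is $\alpha'>0$ such that $\operatorname{dist}(x(s),S_0)<\alpha$ whenever $s$ is large and $r(s)\le\alpha'$.

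Fix $h>K/\alpha'$ and let $t_n\to\infty$. For large $n$, the interval of length $h$ ending at $t_n$ contains a time $s_n$ with $\|x(s_n)-z_n\|<\alpha$ for some $z_n\in S_0$. Integrate (8) over $[s_n,t_n]$ with the bounded pairs $(z_n,\kappa_0)$, and use (14). This gives $\limsup_n\|x(t_n)-z_n\|\le\alpha$. ∎

**Theorem 9.** *For a schedule satisfying Assumption 2, the following are equivalent.*

*(a) The schedule is balanced.*

*(b) For all finite-dimensional data satisfying Assumption 1, every trajectory of (1) converges to a solution of (P).*

*(c) The same holds for all solvable problems with $\mathcal H=\mathbb R^2$, $A=T_F$, $D=0$ and $\psi(v,u)=|u|$.*

*Proof.* Theorem 7 shows that (a) implies (b), and (c) is a special case of (b). Assume (c), and use the examples of Section IV. Proposition 12(i) gives $\int\theta=\infty$. Proposition 10 shows that a mean product exists. Propositions 12(ii) and 13 exclude the values $\infty$ and $0$. ∎

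**Remark 1.** Let $\varepsilon=\varepsilon_0(1+t)^{-r_1}$, $\beta=\beta_0(1+t)^{r_2}$ and $\lambda=1/(2\beta)$, with $r_1,r_2>0$. Then (1) converges strongly to a solution, for all data satisfying Assumption 1 in every Hilbert space, if and only if
$$r_1=r_2\le\tfrac12 .$$
In general the product need not converge. For instance, $\beta=\sqrt{t\log t}$ and $\varepsilon=(3+\sin\log t)/\beta$, for large $t$, give mean product $3$. ◇

**Remark 2.** No schedule finds the least norm solution of every solvable problem. Such a schedule would be balanced, and would then select $(-1/(1+c),0)$ in Example 1. By Proposition 2, the bias disappears as $c\to\infty$, and it is absent in convex minimization. ◇

## IV. EXAMPLES

Up to and including Proposition 13, we take $\mathcal H=\mathbb R^2$, $A=T_F$, $D=0$ and $\psi(v,u)=|u|$. The constants $\gamma$ and $t_0$ then depend only on the schedule. We write $x=(x_1,x_2)$ and $p=(v,u)$.

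**Proposition 10.** *Let $\int\theta=\infty$. If a trajectory for Example 1 converges to a solution $(v_\infty,0)$, then the schedule has a mean product $c\in[0,\infty]$, and $v_\infty=-1/(1+c)$.*

*Proof.* Since $\lambda\to0$ and $\lambda V(t,x)\to0$, also $p\to(v_\infty,0)$. By (4), $\dot x_1=-\lambda(u+\varepsilon v)$ and $\dot x_2=\lambda(1+v)-\lambda(\varepsilon+\beta)u$. Hence
$$\dot x_1-\sigma\dot x_2=-\theta v-\lambda\sigma+\lambda\varepsilon\sigma u .$$
Integrate over windows of length $h$ and use (10). This gives $b(I_n)\to-hv_\infty$, and so $a(I_n)\to h(1+v_\infty)$. ∎

The remaining planar examples share a comparison argument. For $p=(v,u)$ and $z=(v',u')$ in the domain $X$ of $F$, set
$$G(p,z)=F(v,u')-F(v',u)+\varepsilon\langle p,p-z\rangle+\beta u(u-u').$$

**Lemma 11.** *Let $X$ be compact. Then all trajectories are bounded. Let $z:I\to X$ be a $C^1$ curve on $I=[s,t]\subset[t_0,\infty)$. Suppose that, on $I$,*
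$$G(p,z)\ge\nu\|p-z\|^2-\delta\qquad\forall p\in X,$$
*with continuous functions $0\le\nu\le\varepsilon+\sigma$ and $\delta\ge0$. Then*
$$\|x(t)-z(t)\|^2\le e^{-\int_I\lambda\nu}\|x(s)-z(s)\|^2+2\int_I\big(\lambda\delta+\|\dot z\|\,\|x-z\|\big).$$

*Proof.* By (4), $\langle\dot x,x\rangle\le-\gamma\|x-p\|^2+2\|x-p\|\|p\|$. This is negative for large $\|x\|$, because $p\in X$. Next, (4) and Fact 3 give $\langle\dot x,x-z\rangle\le-\gamma\|x-p\|^2-\lambda G(p,z)$. Apply (9) and Gronwall's lemma. ∎

**Proposition 12 (Too much penalty).** *In each of the following cases there is a continuous convex-concave $F$ on $[-1,1]\times[0,1]$ for which $(-1,0)$ is the only solution of (P) and the stated conclusion holds.*

*(i) If $\int\lambda/\beta<\infty$, some trajectory satisfies $\|x(t)\|\le\frac12$ for all large $t$.*

*(ii) If the mean product is $\infty$, every trajectory has both $(0,0)$ and $(-1,0)$ as cluster points.*

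*Proof.* Take
$$F(v,u)=(1+v)g(u),\qquad g(u)=\sum_{k\ge1}\min\{n_ku,e_k\},$$
with $n_k\ge1$ and $0<e_k\le2^{-k}$ to be chosen. Then $g$ is continuous and concave, $g(0)=0$, and $g'(0^+)=\infty$. So $T_F(v,0)$ is empty for $v>-1$, while $0\in T_F(-1,0)$. This identifies the solution set.

Let $N_k=\sum_{j\le k}n_j$ and $r_k=\sum_{j>k}e_j$. Since $g(u)\le N_ku+r_k$,
$$G(p,0)=\varepsilon\|p\|^2+\beta u^2-g(u)\ge\varepsilon\|p\|^2-\big(\tfrac14N_k^2\sigma+r_k\big).\tag{16}$$
Let $u_k=e_k/n_k$ and $z^k=(-1,u_k)$, so that $g(u_k)\ge e_k$. At times when $\varepsilon\le e_k$,
$$G(p,z^k)\ge\varepsilon(1+v)^2+(\varepsilon+\beta)u(u-u_k)\ge\varepsilon\|p-z^k\|^2-\beta u_k^2.\tag{17}$$

(i) Take $n_k=1$. Choose $t_0\le t_1<t_2<\cdots\to\infty$ with $k^2\int_{t_k}^\infty\lambda\sigma\le2^{-k-2}$. Choose $e_k$ with $e_k\int_0^{t_k}\lambda\le2^{-k-4}$. By (16) and Lemma 11, $\|x\|^2$ increases by at most $2^{-k-2}$ on $[t_k,t_{k+1}]$. So the trajectory with $x(t_1)=0$ satisfies $\|x\|^2\le\frac14$ from then on.

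(ii) We choose successive intervals $I_1,I'_1,I_2,I'_2,\dots$ in $[t_0,\infty)$, with $|I_k|=|I'_k|=k$. At stage $k$:

1. Take $I_k$ so late that $a(I_k)\ge k/2$ and that $e_k:=\max_{I_k}\varepsilon$ satisfies $e_k\le2^{-k}$ and $e_k\int_{I'_j}\lambda\le2^{-k}$ for all $j<k$.
2. Take $n_k$ so large that $u_k^2\int_{I_k}\lambda\beta\le1/k$.
3. Take $I'_k$ so late that $a(I'_k)\ge k/2$ and $N_k^2\,b(I'_k)\le1/k$.

These choices are possible because $\varepsilon\to0$ and $b\to0$ along windows. Apply Lemma 11 with $\nu=\varepsilon$. Inequality (17) gives $x(\max I_k)\to(-1,0)$. Inequality (16) and $r_k\int_{I'_k}\lambda\le2^{-k}$ give $x(\max I'_k)\to(0,0)$. ∎

**Proposition 13 (Too little penalty).** *Let the mean product be $0$. There is a continuous convex-concave $F$ on $[-1,1]^2$ such that (P) is solvable, $\Phi$ is maximally monotone, and every trajectory has both $(1,0)$ and $(-1,0)$ as cluster points.*

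*Proof.* Choose successive intervals $I_k\subset[t_0,\infty)$ of length $4^k$. Take $I_k$ so late that $a(I_k)\le1/k$ and that $d_k:=3\max_{I_k}\sigma$ satisfies $d_k\le1/k$ and, for $k\ge2$, $d_k\int_{I_{k-1}}\lambda\le1/k$. The $d_k$ are nonincreasing. With $\rho_0=0$ and $\rho_j=2^{-j}$ for $j\ge1$, put
$$\ell_j(v)=(\rho_{j-1}+\rho_j)\big(1+(-1)^jv\big)\ge0,\qquad F(v,u)=u+\sum_{j\ge1}\ell_j(v)\min\{u,d_j\}.$$
Since $F(v,0)=0$ and $F$ is Lipschitz, all points $(v,0)$ of the square solve (P). Fact 2 shows that $\Phi$ is maximal.

Let $v_k=(-1)^{k+1}$. The coefficients of $v$ telescope, so that
$$1+\sum_{j\le k}\ell_j(v)=\xi_k+\rho_k|v-v_k|\qquad\text{for some }\xi_k\in[1,3].$$
On $I_k$, take $z=(v_k,\xi_k\sigma)$. Since $\xi_k\sigma\le d_k$ and $\sum_j\ell_j\le4$,
$$F(v,\xi_k\sigma)\ge(\xi_k+\rho_k|v-v_k|)\,\xi_k\sigma,\qquad F(v_k,u)\le\xi_ku+4d_{k+1}.$$
It follows that
$$\begin{aligned}G(p,z)&\ge\beta(u-\xi_k\sigma)^2+\rho_k\sigma|v-v_k|-4d_{k+1}-\varepsilon\\&\ge\tfrac12\rho_k\sigma\|p-z\|^2-(4d_{k+1}+\varepsilon).\end{aligned}$$
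We have $\rho_kb(I_k)\to\infty$, $\int_{I_k}\lambda(4d_{k+1}+\varepsilon)\to0$ and $\int_{I_k}\|\dot z\|\le d_k\to0$. Lemma 11 gives $x(\max I_k)-(v_k,0)\to0$. ∎

The last example shows that the extra hypothesis of Theorem 7 cannot be omitted in infinite dimension.

**Proposition 14.** *There are a balanced schedule and data on $\ell^2\times\ell^2$ satisfying Assumption 1, with $A$ affine and $D=0$, for which some trajectory does not converge even weakly.*

We do not determine exactly which balanced schedules with unbounded $\varepsilon\beta$ work in every Hilbert space.

## APPENDIX

*Proof of Proposition 2.* (i) Let $z_\infty$ be the least norm element of the closure of the convex set $\{\kappa<\infty\}$. For every $z$ of finite price, $\|z_c\|^2\le\|z\|^2+\kappa(z)^2/c$. Hence $\|z_c\|\to\|z_\infty\|$, and $\|z_c-z_\infty\|^2\le\|z_c\|^2-\|z_\infty\|^2\to0$.

(ii) If $(z,\xi)\in Z$, then $z$ minimizes $f+\xi\psi$. Any solution $z'$ of (P) minimizes $f$ over $\mathsf C$, so it also minimizes $f+\xi\psi$. As $\psi$ is continuous, the sum rule gives $(z',\xi)\in Z$. Thus $\kappa$ is finite and constant on $\operatorname{zer}\Phi$. ∎

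*Proof of Proposition 14.* Take $\psi(v,u)=\|u\|$, $\lambda=\sigma/2$, $\varepsilon(0)=1$ and $\beta(0)=4$. Then (3) holds with $t_0=0$ and $\gamma=\frac14$. Fix a unit vector $v_0$, and translate coordinates so that the Tikhonov term reads $\varepsilon(x-(v_0,0))$. All trajectories start at $(v_0,0)$. As before, $x=(x_1,x_2)$ and $p=(v,u)$.

We construct a maximally monotone linear relation $A$, so that the origin is a solution of price zero. Such relations form a complete metric space under $\|J_A-J_{A'}\|$. On bounded time intervals the trajectory depends continuously on $A$ in this metric. Indeed, $J_{\lambda A}=J_A(\lambda\,\mathrm{Id}+(1-\lambda)J_A)^{-1}$, and the inverse has norm at most $1/\min\{1,\lambda\}$.

(i) *Elementary operators.* Let $U\subset\ell^2$ be a finite-dimensional subspace, $T$ a bounded operator on $\ell^2$ with range in $U$, and $\Lambda$ a skew operator on $U$. Call the following operator, with domain $\ell^2\times U$, *elementary*:
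$$A(v,u)=\{T^*u\}\times(-Tv+\Lambda u+U^\perp).$$
It is maximally monotone by Fact 2.

If $\Omega$ is a skew operator of finite rank acting on $v$, then $A+\Omega$ is a limit of elementary operators. To see this, let $R$ vanish on $\ker\Omega$ and map $\operatorname{ran}\Omega$ isometrically onto a subspace $U'\perp U$. Put $\Lambda'=(R\Omega R^*)^{-1}$ on $U'$, and replace $(U,T,\Lambda)$ by $(U\oplus U',\,T+nR,\,\Lambda\oplus n^2\Lambda')$.

In the resolvent equation with a unit right-hand side $f$, we have $\|v\|\le1$. The $U'$-components satisfy $u'=(\mathrm{Id}+n^2\Lambda')^{-1}(f'+nRv)$. Hence $u'=O(1/n)$ and $nR^*u'=\Omega v+O(1/n)$. So the resolvents converge in norm to $J_{A+\Omega}$.

(ii) *A rotation that avoids the damping.* Fix an elementary $A$ and integers $k,N\ge1$. In $L^2$ of the circle, consider the span of $\cos j\vartheta$ and $\sin j\vartheta$ for $j=1,3,\dots,2N-1$. Embed it isometrically in $\ell^2$, sending the normalized sum of the cosines to $v_0$ and its orthogonal complement into $\ker T\cap v_0^\perp$. Let $\Omega=2\pi k\,d/d\vartheta$ on this space, and $\Omega=0$ on its complement.

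Then $e^{-s\Omega}v_0$ equals $-v_0$ at $s=1/(2k)$ and $v_0$ at $s=1/k$. Also $Te^{-s\Omega}v_0=N^{-1}\sum_j\cos(2\pi kjs)\,Tv_0$, and the scalar factor has mean square $1/(2N)$. Duhamel's formula gives
$$\|e^{-s(\Omega+T^*T)}v_0-e^{-s\Omega}v_0\|\le\|T\|^2/\sqrt N\qquad(0\le s\le1/k).\tag{18}$$

(iii) *Induction.* Let $\alpha_k=10^{-k}$. Suppose that an elementary $A_k$ and the schedule on $[0,t_k]$ are given, starting from $t_1=0$ and $U=\{0\}$. Let $x^k$ be the trajectory, and put $\delta_k=\|x_1^k(t_k)-v_0\|$. Choose $\Omega$ as in (ii), with error at most $\alpha_k/2$ in (18).

For a small constant $\sigma_k$, use the operator $A_k+\sigma_k\Omega$ and extend the schedule in two phases.

1. Lower $\sigma$ to $\sigma_k$, and wait until $a$ has grown by $1/k$.
2. Lower $\varepsilon$ to $\sigma_k^2$, and wait until $b$ has grown by $1/k$. Call the final time $t_{k+1}$.

Each change of parameter is smooth and monotone and takes time $\sigma_k$. Now let $\sigma_k\to0$. Since $\|\dot x\|\le K(1+\|x\|)$ with an absolute constant, the changes move $x$ by $o(1)$. Moreover, $b$ grows by $o(1)$ in the first phase, and $a$ grows by $o(1)$ in the second.

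Once $\sigma=\sigma_k$, (4) gives
$$\tfrac d{dt}(x_1-\sigma T^*x_2)=-\lambda\varepsilon(v-v_0)-\lambda\sigma(\Omega+T^*T)v+\lambda\sigma T^*(\Lambda+\varepsilon)u .$$
By (8), the quantities $\sup\|x\|$, $\int\|x-p\|^2$ and $\int\lambda\sigma y^2$ on this interval stay bounded. Also $\sup\theta\to0$ there, and $\|u\|=\sigma y$. Hence $\int\theta\|v-x_1\|\to0$ and $\int\lambda\sigma\|u\|\to0$. By Gronwall's lemma, $x_1$ is uniformly within $o(1)$ of the solution, with the same initial value, of
$$\dot\chi=-\lambda\varepsilon(\chi-v_0)-\lambda\sigma(\Omega+T^*T)\chi .$$
This flow is nonexpansive. Up to $o(1)$, its solution from $v_0$ rests at $v_0$ in the first phase and follows $e^{-s(\Omega+T^*T)}v_0$, $0\le s\le1/k$, in the second.

Fix $\sigma_k\le\alpha_k$ small enough, and use (i) to choose an elementary $A_{k+1}$ close enough to $A_k+\sigma_k\Omega$. We can then ensure the following.

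- $\|J_{A_{k+1}}-J_{A_k}\|\le\alpha_k$, and $\|x^{k+1}-x^k\|\le\alpha_k$ on $[0,t_k]$.
- $x_1^{k+1}$ is within $\delta_k+\alpha_k$ of $-v_0$ at some time in $[t_k,t_{k+1}]$, and $\delta_{k+1}\le\delta_k+\alpha_k$.
- Both $a([t_k,t_{k+1}])$ and $b([t_k,t_{k+1}])$ are within $\alpha_k$ of $1/k$.

By the last property, $t_k\to\infty$ and the schedule has mean product $1$. Let $A=\lim A_k$. Its trajectory has first component within $2\sum_k\alpha_k=2/9$ of each of $v_0$ and $-v_0$ at arbitrarily late times. So it has no weak limit. ∎
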